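# On the locking of fast oscillations in singularly perturbed optimal control problems with long run average criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper deals with singularly perturbed (SP) long run average problems in which the averaged optimal motion is periodic, and the fast variables rest during one part of the period and oscillate during the other. Averaging treats the number of oscillations in such a burst as a real number. We ask what follows from its being an integer. The systems considered are smooth, weakly coupled and contracting, and their averaged and associated problems satisfy uniqueness and nondegeneracy assumptions. We prove that the coefficient of $\epsilon^2$ in the optimal value is a nonconstant periodic function of $1/\epsilon$, given by an integer quadratic program. If the coefficients of this program form a strictly convex sequence, the optimal regimes lock on the steps of a complete devil's staircase. For every $q$, the values of $\epsilon$ at which the optimal periodic regime exists, is unique and closes after exactly $q$ slow turns then have an explicit positive density at zero, and these densities add up to one. All the assumptions are verified in an example.

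## 1. Introduction and preliminaries

The asymptotic theory of SP optimal control problems has two main branches. If the optimal fast motion stays near a steady state, boundary layer methods give expansions in powers of the small parameter $\epsilon$ (see, e.g., [13]). If rapid oscillations are profitable, the limit is an averaged problem. For this case convergence theorems and error estimates are available (see [1], [4], [6], [10], [11] and the references therein).

Gaitsgory, Manic and Rossomakhine [9] construct near optimal controls for long run average problems from *average control generating* (ACG) families. Such a family attaches a fast regime to each slow state. Their necessary optimality condition concerns periodic fast regimes over a periodic slow motion, and their Theorem 6.3 allows the regime to jump. In their example the fast variables should rest if the second slow costate is less than $0.2$ in modulus, and oscillate if it is greater. The simulated trajectories appear to close after one slow turn.

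This raises a question that the averaged problem cannot answer: *if the fast regimes and the slow motion are periodic, is the optimal regime of the SP problem periodic, and after how many slow turns does it close?*

We answer it for nondegenerate problems with one burst of oscillations per slow turn. The averaged problem prescribes $\Omega/\epsilon$ oscillations per burst, for some $\Omega>0$. The actual numbers $N_k$ are integers, and the slow state carries the effect of each rounding into the following bursts. Under Assumptions 2.1 and 3.1–3.3, none of which involves $\epsilon$, we show that
$$V^*(\epsilon)=\tilde V^*+c_1\epsilon+\epsilon^2\Big(c_2+\frac1T E\big(\Omega/\epsilon+\beta\big)\Big)+O(\epsilon^3).$$
Here $T$ is the slow period, and $E$ is the nonconstant periodic value function of an integer program for $(N_k)$. Under an additional convexity condition on this program, we determine the optimal sequence $(N_k)$ exactly for a set of $\epsilon$ of density one at zero. Every number of slow turns then occurs with positive density. We know of no earlier results of this kind for SP control problems.

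Several tools come from other fields. The minimal solutions of Section 2 adapt Mañé's semistatic curves [14]. The reduction in Section 6 rests on invariant manifold theory [8], [17], and is in the spirit of [5] and of the scattering map [7]. The solution of the integer program in the convex case is classical in the physics of lattice gases [2], [3], [12], [15], and we include the short proof of the version needed. The contribution of this paper is to show that such a program governs the globally optimal regimes of a smooth SP problem.

The numerical example of [9] motivates the question but is not covered by our assumptions, since its controls saturate and its oscillations set in degenerately. We also do not decide periodicity for the exceptional values of $\epsilon$.

There are seven sections. Section 2 introduces minimal solutions, and Section 3 contains the assumptions and the integer program. Section 4 states the main results (Theorems 4.2 and 4.3) and ends with an example. The proofs occupy Sections 5–7.

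We close this section with notation. The letters $C,c$ denote positive constants independent of $\epsilon$ and of the solution considered, and $\epsilon$ is always small. A bar over a periodic sequence denotes its mean. A set $A\subset(0,\infty)$ has *density* $d$ if $\delta^{-1}\operatorname{meas}(A\cap(0,\delta))\to d$ as $\delta\to0$, where meas is outer Lebesgue measure.

## 2. Singularly perturbed, averaged and associated problems and their minimal solutions

Consider the weakly coupled system
$$\epsilon y'=f(u,y),\qquad z'=g(u,y,z),\qquad u\in U, \tag{2.1}$$
with running cost $G(u,y,z)$. Here $y\in\mathbb R^m$, $z\in\mathbb R^n$, $U$ is a compact subset of a Euclidean space, and $f,g,G$ are of class $C^\infty$.

**Assumption 2.1.** There are positive definite matrices $A_1,A_2$ such that, for all values of the arguments,
$$(f(u,y)-f(u,\hat y))^TA_1(y-\hat y)\le-|y-\hat y|^2,\qquad (g(u,y,z)-g(u,y,\hat z))^TA_2(z-\hat z)\le-|z-\hat z|^2 .$$

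This is the stability assumption of [9, Section 6], except that the second inequality is imposed before averaging. Fix forward invariant ellipsoids $Y,Z$ whose interiors contain all solutions bounded on $\mathbb R$. All solutions below lie in $Y\times Z$.

For two solutions with the same control, put $d=\epsilon|\Delta y(0)|+|\Delta z(0)|$, where $\Delta$ denotes their difference. Then
$$|\Delta y(t)|\le Ce^{-ct/\epsilon}|\Delta y(0)|,\qquad|\Delta z(t)|\le Ce^{-ct}d,\qquad\int_0^\infty|\Delta G|\,dt\le Cd. \tag{2.2}$$
Removing jumps one at a time, we obtain the following *jump estimate*. The cost of a piecewise solution differs from that of the true solution with the same control and initial state by at most $C\sum(\epsilon|\Delta y|+|\Delta z|)$, the sum being over its jumps.

The SP problem is
$$V^*(\epsilon)=\inf\ \liminf_{S\to\infty}\frac1S\int_0^SG(u,y,z)\,dt. \tag{2.3}$$
We admit relaxed controls without changing the notation. By chattering and the jump estimate, this does not affect $V^*(\epsilon)$.

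Let $W$ be the set of probability measures $\mu$ on $U\times Y$ with $\int\nabla\phi\cdot f\,d\mu=0$ for all $\phi\in C^1$. Let $\tilde g,\tilde G$ be the integrals of $g,G$ with respect to $\mu$. The *averaged problem* has the dynamics $z'=\tilde g(\mu,z)$, $\mu(t)\in W$, the cost $\tilde G$ and the long run average value $\tilde V^*$. We use two known facts (see [10] and [9, Sections 2 and 6]):

- On a bounded interval, the slow trajectory and the cost of any averaged solution are limits of those of SP solutions, uniformly in the initial state.
- $V^*(\epsilon)\to\tilde V^*$.

For $X=(z,p)\in\mathbb R^{2n}$, the *associated problem* at $X$ has the dynamics $dy/d\tau=f(u,y)$ and the cost $G+p\cdot g$. In the three problems we use, respectively, the normalized costs
$$\ell=G-V^*(\epsilon),\qquad \ell=\tilde G-\tilde V^*,\qquad \ell=G+p\cdot g-\tilde V^* .$$

Take a solution on $\mathbb R$ in one of these problems, and denote its state by $\mathsf x(\cdot)$. Let $\Psi_t(\mathsf x)$ be the change in $\int_t^\infty\ell$ caused by replacing $\mathsf x(t)$ with $\mathsf x$ and keeping the control. It is finite by contraction.

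**Definition 2.2.** The solution is *minimal* if
$$\int_s^t\ell\ \le\ \int_0^S\hat\ell+\Psi_t(\hat{\mathsf x}(S)) \tag{2.4}$$
for all $s\le t$, all $S\ge0$, and all solutions $\hat{\mathsf x}$ on $[0,S]$ with $\hat{\mathsf x}(0)=\mathsf x(s)$. Here $\hat\ell$ is the normalized cost along $\hat{\mathsf x}$.

Thus nothing is gained by replacing a piece of the control with another piece of any length. We call the choice $S=0$ *deletion*.

In the SP problem, the gradient of $\Psi_t$ at $(y(t),z(t))$ is $(\epsilon\eta(t),p(t))$, where $(\eta,p)$ is the unique bounded solution of
$$\epsilon\eta'=-(G+\eta\cdot f+p\cdot g)_y,\qquad p'=-(G+p\cdot g)_z . \tag{2.5}$$
By Assumption 2.1 and the variational equations, $\eta$, $p$ and $\partial_z^2\Psi_t$ are bounded uniformly in $\epsilon$. The costates $p$ and $\eta$ of the averaged and associated problems are defined in the same way. Put
$$H(y,\eta,z,p)=\min_{u\in U}\{G+\eta\cdot f+p\cdot g\}.$$

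**Proposition 2.3.** *(i) Minimal solutions of the SP problem exist and are optimal. A periodic solution is optimal if and only if it is minimal. Every solution satisfies $\int_s^t\ell\ge-C$.*

*(ii) The control of a minimal SP solution attains the minimum in $H$ almost everywhere, and $H=V^*(\epsilon)$ along the solution. The same holds in the associated problems, with $H=\tilde V^*$.*

*Proof.* By (2.2), the discounted value functions are equi-Lipschitz. Subtract their minima and let the discount rate tend to zero along a subsequence. The dynamic programming principle gives a Lipschitz function $\mathsf w$, bounded by $C$, and a constant $V$ with
$$\mathsf w(\mathsf x)=\min\Big\{\int_0^S(G-V)\,dt+\mathsf w(\mathsf x(S))\ :\ \mathsf x(0)=\mathsf x\Big\}\qquad\forall S\geq 0 .$$
Hence $V=V^*(\epsilon)$ and $\int_s^t\ell\ge-C$.

By compactness there is a solution on $\mathbb R$ that attains this minimum on every interval. Every optimal periodic solution has the same property. For such a solution, continue a competitor in (2.4) by the original control on $[t,t']$, apply the identity, and let $t'\to\infty$. This gives (2.4). Conversely, deletion shows that $\int_s^t\ell\le C$ along any minimal solution. This proves (i).

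For (ii), take $s=t$ and a constant competing control, and let $S\downarrow0$. This gives $H\ge V^*(\epsilon)$. Deletion with $s\uparrow t$ gives $G+\eta\cdot f+p\cdot g\le V^*(\epsilon)$ for the control in use, at almost every $t$. The associated problems are treated identically. $\square$

## 3. Families with one burst per slow turn and the related integer program

The *lift* of a minimal solution of an associated problem is the curve $(y(\cdot),\eta(\cdot))$. Solutions that differ by a time shift are identified.

**Assumption 3.1.** (i) The averaged problem has exactly one minimal solution $(\mu^*,z^*)$. It is $T$-periodic, and $z^*$ is injective on $[0,T)$. We write $p^*$ for its costate and $X^*=(z^*,p^*)$.

(ii) There are $T_1\in(0,T)$, a continuous family of cycles $\Gamma_t$ with least periods $P_t$ ($0\le t\le T_1$), and a continuous family of points $e_t$ ($T_1\le t\le T$, with $e_0=e_T$). The lifts of the minimal solutions of the associated problem at $X^*(t)$ are exactly:

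- $\Gamma_t$, if $0<t<T_1$;
- $e_t$, if $T_1<t<T$;
- $e_t$, $\Gamma_t$, one *upward* connection from $e_t$ to $\Gamma_t$, and one *downward* connection from $\Gamma_t$ to $e_t$, if $t\in\{0,T_1\}$.

(iii) In the first two cases, $\mu^*(t)$ is the occupational measure of the minimal solution.

These regimes play the role of the ACG family along the optimal slow trajectory. Let $\mathcal K$ be the compact set of points $(y,\eta,X^*(t))$ such that $(y,\eta)$ lies on a lift listed for $t$.

**Assumption 3.2.** (i) Near $\mathcal K$, the minimum in $H$ is attained at a single point, which is a $C^\infty$ function of $(y,\eta,z,p)$. The lifts are then orbits, for $\epsilon=0$, of the system
$$\frac{dy}{d\tau}=H_\eta,\qquad\frac{d\eta}{d\tau}=-H_y,\qquad\frac{dz}{d\tau}=\epsilon H_p,\qquad\frac{dp}{d\tau}=-\epsilon H_z. \tag{3.1}$$

(ii) For the $(y,\eta)$-system, each $e_t$ is hyperbolic, and each $\Gamma_t$ is hyperbolic within its energy level.

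(iii) The upward connection at $t=0$ and the downward connection at $t=T_1$ are transversal. That is, the tangent spaces of the unstable and stable manifolds containing the connection have only the flow direction in common.

(iv) A round trip has positive cost. Namely, for $t\in\{0,T_1\}$, parametrize both connections to be asymptotic to the same parametrization of $\Gamma_t$. Then
$$\Theta_t:=\lim_{k\to\infty}\int_{-kP_t}^{kP_t}(\ell_{\rm up}+\ell_{\rm down})\,d\tau>0 .$$

The limit exists because the connections converge exponentially and a periodic minimal solution has zero cost per period. To see the latter, delete or repeat a period in (2.4).

By hyperbolicity, the equilibria and cycles extend to smooth families $e(X)$ and $\Gamma(X,V)\subset\{H=V\}$. These are defined for $X$ near the respective arcs of $X^*$ and $V$ near $\tilde V^*$. Put
$$H_0(X)=H(e(X),X),\qquad K(X,V)=-\oint_{\Gamma(X,V)}\eta\cdot dy=\oint_{\Gamma(X,V)}(G+p\cdot g-V)\,d\tau .$$
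We have $\nabla H_0=H_X$. Since $K$ is a stationary value of $\oint((H-V)d\tau-\eta\cdot dy)$, we also have $K_X=\oint H_X\,d\tau$, and $-K_V$ is the period.

It follows that $X^*$ moves along the Hamiltonian flow of $H_0$ on $[T_1,T]$. On $[0,T_1]$ it moves along the flow of $K(\cdot,\tilde V^*)$ at the level $K=0$, with the parameter $d\sigma=dt/P_t$. The parameter length of this arc is
$$\Omega=\int_0^{T_1}\frac{dt}{P_t}.$$

Fix a small hypersurface $\Sigma\subset\mathbb R^n$ that $z^*$ crosses transversally at one time in $(T_1,T)$. Let $x\in\mathbb R^{n-1}$ be coordinates on $\Sigma$ vanishing at the crossing point. Let $\lambda$ denote the restriction of the covector $p$ to $\Sigma$.

A *turn* of energy $V$ is a continuous curve, close to one period of $X^*$, that begins and ends over $\Sigma$. It consists of an arc of the $H_0$-flow in $\{H_0=V\}$, an arc of the $K(\cdot,V)$-flow of parameter length $\sigma$, and another arc of the $H_0$-flow in $\{H_0=V\}$. Denote its end data by $(x,\lambda^-)$ and $(x',\lambda^+)$. Its cost is $h=K\sigma-\int p\cdot dz$, which is the integral of $\tilde G-V$ along it. The first variation formula gives
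$$dh=\lambda^-\cdot dx-\lambda^+\cdot dx'+K\,d\sigma-\mathcal T\,dV, \tag{3.2}$$
where $\mathcal T$ is its duration in slow time. The turn made by $X^*$ has $h=K=0$, $\mathcal T=T$ and $\lambda^-=\lambda^+=:\lambda^*$.

**Assumption 3.3.** (i) The derivative of $H_0(X^*(t))$ is positive at $t=0+$ and negative at $t=T_1-$. Consequently a turn is determined by its first corner, and the turns of a given energy form a manifold of dimension $2n-1$.

(ii) For $V=\tilde V^*$, the components of $w=(x,x',\sigma-\Omega)$ are local coordinates on this manifold. For some smooth $\chi$ with $\nabla\chi(0)=\lambda^*$, the function
$$h^\chi=h-\chi(x)+\chi(x')$$
has a positive definite Hessian at $w=0$.

Part (ii) is a second order sufficient condition for the averaged problem. Let $h_2(w)$ be the quadratic part of $h^\chi$. Define convolution operators $\mathcal A=\mathcal A^T$, $\mathcal B$, $\mathcal D$ and $Q$ on sequences by
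$$\sum_kh_2(\xi_k,\xi_{k+1},s_k)=\tfrac12\langle\xi,\mathcal A\xi\rangle+\langle\xi,\mathcal Bs\rangle+\tfrac12\langle s,\mathcal Ds\rangle,\qquad Q=\mathcal D-\mathcal B^T\mathcal A^{-1}\mathcal B. \tag{3.3}$$
The symbols of $\mathcal A$ and $Q$ are rational and positive definite on the unit circle. Hence the kernels of $\mathcal A^{-1}$, $Q$ and $Q^{-1}$ decay exponentially. Denote the kernel of $Q$ by $Q_j=Q_{-j}$.

The integer program is
$$E(\theta)=\inf_N\mathcal E(N,\theta),\qquad\mathcal E(N,\theta)=\frac12\sum_jQ_j\,\overline{(N_k-\theta)(N_{k+j}-\theta)}, \tag{3.4}$$
where $N=(N_k)_{k\in\mathbb Z}$ ranges over the periodic integer sequences.

**Lemma 3.4.** *The infimum in (3.4) can be restricted to sequences with $\sup_k|N_k-\theta|\le C$. The function $E$ is continuous and $1$-periodic, and*
$$c\operatorname{dist}(\theta,\mathbb Z)^2\le E(\theta)\le C\operatorname{dist}(\theta,\mathbb Z)^2 .$$

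*Proof.* Positivity of $Q$ gives the lower bound, and constant sequences give the upper bound. Periodicity is clear. Among the sequences of a given period there is a minimizer. Changing one entry per period by $\pm1$ shows that it satisfies $|(Q(N-\theta))_k|\le\frac12\sum_j|Q_j|$. Applying $Q^{-1}$ proves the first statement, and continuity follows from it. $\square$

## 4. Asymptotics of the optimal value and locking of the optimal regimes

Assumptions 2.1 and 3.1–3.3 are in force in all statements from here on.

In the phase space of (3.1), take a small cross-section through the point $\tau=0$ of each of the four connections, meeting $\mathcal K$ only at that point. A crossing of one of these sections is called a *transition*. Let $\mathcal N_0$ and $\mathcal N_1$ be disjoint open neighborhoods of the equilibria and of the cycles in $\mathcal K$.

**Proposition 4.1.** *There is $R$ such that, for small $\epsilon$, every minimal SP solution has the following properties.*

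*(i) Its control is an ordinary one. Together with its costates, it is an orbit of (3.1) lying within $o(1)$ of $\mathcal K$. On every slow time interval of fixed length, $X=(z,p)$ is within $o(1)$ of a shift of $X^*$.*

*(ii) Each slow turn contains exactly two transitions: an upward one near $X^*(0)$ and a downward one near $X^*(T_1)$. At fast time distance at least $R$ from the transitions, the orbit lies in $\mathcal N_0\cup\mathcal N_1$.*

*Proof.* See Section 5. $\square$

Fix an angular coordinate $\vartheta\in\mathbb R/\mathbb Z$ near the cycles, increasing along them. Consider its increment from fast time $R$ after the $k$-th upward transition to fast time $R$ before the next downward one. This increment has the form $N_k+\vartheta_*+o(1)$, where $N_k$ is an integer and $\vartheta_*$ is a constant. We call the $N_k$ the *counts* of the solution. A different convention adds the same integer to all of them.

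**Theorem 4.2.** *There are constants $c_1,c_2,\beta$ such that, with $\theta(\epsilon)=\Omega/\epsilon+\beta$,*
$$V^*(\epsilon)=\tilde V^*+c_1\epsilon+\epsilon^2\Big(c_2+\frac1TE(\theta(\epsilon))\Big)+O(\epsilon^3). \tag{4.1}$$
*In particular, $V^*$ has no second order Taylor expansion at zero. For small $\epsilon$, the counts of a minimal SP solution satisfy $|N_k-\theta(\epsilon)|\le C$, and they determine the solution up to a time shift.*

*Proof.* See Section 6. $\square$

We call the SP problem *$q$-locked* if it has exactly one minimal solution, and this solution is periodic with $q$ slow turns in its least period. By Proposition 2.3, it is then the unique optimal periodic regime.

Put $\kappa_L=Q_{L-1}-2Q_L+Q_{L+1}$ and consider the condition
$$\kappa_L>0\qquad\forall L\ge1. \tag{4.2}$$
Under (4.2), define
$$\Lambda(\rho)=\frac{\sum_L\kappa_LL\,(\lfloor L\rho\rfloor+\frac12)}{\sum_L\kappa_LL^2}.$$
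This function is strictly increasing, satisfies $\Lambda(\rho+1)=\Lambda(\rho)+1$, and jumps at every rational $\rho$. Denote its open gaps by $J_\rho=(\Lambda(\rho-),\Lambda(\rho))$.

**Theorem 4.3.** *(i) There is $\delta>0$ such that the SP problem is $1$-locked for all small $\epsilon$ with $\operatorname{dist}(\theta(\epsilon),\mathbb Z)\le\delta$.*

*(ii) Assume (4.2). Let $\rho$ be a rational number with least denominator $q$, and let $J\subset J_\rho$ be compact. If $\epsilon$ is small enough and $\theta(\epsilon)\in J+j$ for an integer $j$, then the SP problem is $q$-locked. Up to a shift, the optimal counts are*
$$N_k=j+\lfloor(k+1)\rho\rfloor-\lfloor k\rho\rfloor .$$

*(iii) Assume (4.2). For every $q\ge1$, the set of $\epsilon$ for which the SP problem is $q$-locked has density*
$$d_q=\phi(q)\,\frac{\sum_{q\mid L}\kappa_LL}{\sum_L\kappa_LL^2}>0,$$
*where $\phi$ is Euler's function. Moreover, $\sum_qd_q=1$.*

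*Proof.* See Section 7. $\square$

We finish this section with an example that satisfies all the assumptions, including (4.2). Its fast equation is the one used in the example of [9].

**The data.** Let $y,z,u_1,u_2\in\mathbb C\cong\mathbb R^2$, $|u_i|\le3$, and
$$f=u_1-y,\qquad g=u_2-z .$$
Assumption 2.1 is then clear. Write $y=re^{i\alpha}$ and $z=e^{x+i\varphi}$. Choose a smooth $\psi(r)\in[0,1]$ equal to $0$ for $r\le\frac12$ and to $1$ for $r\ge\frac34$. Choose a smooth $b(r)\ge0$, $b\not\equiv0$, with support in $(0,\frac12)$. Let $\gamma(\varphi)=\sqrt{4-2(\cos\varphi)_+}$, and let $\gamma_0$ be its mean over $\varphi$.

For $|x|\le1$ put
$$G=\mathcal L-\psi(r)\cos\varphi+\tfrac12|g/z-i\gamma_0|^2+\tfrac12x^2,$$
$$\mathcal L=\tfrac12\big|f-i(1+x\sin\varphi)\psi(r)y\big|^2+\tfrac12r^2(1-r^2)^2+b(r)(1-\cos\alpha).$$
Outside the annulus $|x|<2$, let $G$ be a large constant. In between, take a smooth convex combination of the two expressions.

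**Minimal solutions.** Let $\zeta$ be a compactly supported $C^1$ function equal to $\int_0^\varphi(\gamma_0-\gamma)$ for $|x|\le2$, and put $V_0=\gamma_0^2/2-2$. For $|x|\le1$,
$$G+\nabla\zeta\cdot g-V_0=\mathcal L+\big[(\cos\varphi)_+-\psi\cos\varphi\big]+\tfrac12|g/z-i\gamma|^2+\tfrac12x^2\ \ge0, \tag{4.3}$$
and elsewhere the left side is bounded below by a positive constant. Exactly one averaged solution makes it vanish. This solution has $x=0$ and $\varphi'=\gamma(\varphi)$. Its fast regime is $y=e^{i\tau}$ for $\cos\varphi>0$ and $y=0$ for $\cos\varphi<0$. Hence $\tilde V^*=V_0$, and this solution is minimal. Differentiating (4.3) in $z$ shows that $p^*=\nabla\zeta(z^*)$.

For any minimal averaged solution, deletion bounds the integral over $[s,t]$ of the left side of (4.3) by $C|z(s)-z(t)|$. The total integral is therefore finite, so the solution approaches the above cycle at both ends. Choosing $s\to-\infty$ and $t\to\infty$ with $z(s)-z(t)\to0$, we see that the integral is zero. This proves Assumption 3.1(i).

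The normalized cost of the associated problem at $X^*(t)$ is (4.3) with $x=0$. For $\cos\varphi\ne0$, the same argument leaves only the fast regime just described. For $\cos\varphi=0$, it leaves the origin, the unit circle, and solutions running from one to the other. With $F^\pm(y)=(i\psi(r)\pm(1-r^2))y$ we have
$$\mathcal L=\tfrac12|f-F^\pm(y)|^2+b(r)(1-\cos\alpha)\pm\frac{d}{d\tau}\Big(\frac{r^2}2-\frac{r^4}4\Big).$$
So a connection costs at least $\frac14$. Equality holds only for the orbit of $F^+$ (upward) or $F^-$ (downward) that has $\alpha=0$ for $r\le\frac12$. These two orbits are minimal. Any other connection is improved by replacing a long piece of it with a piece of one of them. This proves the rest of Assumption 3.1 and gives $\Theta_t=\frac12$.

**Nondegeneracy.** Near $\mathcal K$ the cost is a positive definite quadratic in $u$, with an interior minimizer in $H$. Put $\tilde\eta=\eta\pm(1-r^2)y$. For $x=0$, up to a function of $X$,
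$$H=\tilde\eta\cdot F^\pm-\tfrac12|\tilde\eta|^2+b(1-\cos\alpha)-\psi\cos\varphi ,$$
and the lifts have $\tilde\eta=0$. Near the origin and the unit circle, $\psi$ is constant and $b=0$, so the linearized system is block triangular. Both are hyperbolic for $F^\pm$, which gives Assumption 3.2(ii).

Along a connection, a solution of the linearized system satisfies
$$\frac{d}{d\tau}(\delta\tilde\eta\cdot\delta y)=-|\delta\tilde\eta|^2-b\,(\delta\alpha)^2 .$$
If it is tangent to both invariant manifolds, then $\delta\tilde\eta\cdot\delta y\to0$ at both ends. Hence $\delta\tilde\eta=0$, and $\delta\alpha=0$ where $b>0$. It is therefore a multiple of the velocity, which is Assumption 3.2(iii).

During a burst $H_0(X^*)=\tilde V^*+\cos\varphi$, which gives Assumption 3.3(i). The cycles $\Gamma(X,V)$ are circles of radius $1+O(I^2)$, where $I$ is the momentum conjugate to $\alpha$. On them
$$K=-2\pi I,\qquad H=H_0-\cos\varphi+(1+x\sin\varphi)I+O(I^2),\qquad \frac{d\alpha}{d\tau}=1+x\sin\varphi-I+O(I^3).$$
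Let $\omega(t)=\sin\varphi^*(t)$ during the burst and $\omega(t)=0$ otherwise. To first order in $(x,x',I)$, a turn of energy $\tilde V^*$ satisfies
$$\frac{d^2x}{dt^2}=x+I\omega,\qquad 2\pi\sigma=\int_{\cos\varphi>I}\frac{1+x\sin\varphi-I}{\sqrt{4-2\cos\varphi+2I}}\,d\varphi=2\pi\Omega+\int\omega x\,dt-DI .$$
Here $D>0$, since increasing $I$ shrinks the domain and decreases the integrand. These equations are uniquely solvable for given end values of $x$ and given $\sigma$, because they are the Euler equations of the strictly convex problem
$$h_2(\xi,\xi',s)=\min\Big\{\frac12\int\big(\dot x^2+x^2\big)dt+\frac1{2D}\Big(2\pi s-\int\omega x\,dt\Big)^2\Big\}.$$
The minimum is over functions on one turn with end values $\xi,\xi'$. That it equals $h_2$, with $\chi=0$, follows from (3.2). Thus Assumption 3.3(ii) holds.

**Condition (4.2).** Minimizing also over the end values gives $Q=4\pi^2(D+M)^{-1}$, where
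$$M_j=\tfrac12\iint\omega(t)\omega(t')e^{-|t-t'+jT|}\,dt\,dt'$$
and the integrals are over one burst. Measure time from the middle of the burst. Then $\omega$ is odd and has the sign of $t$. Hence, for $j\neq0$,
$$M_j=-Be^{-|j|T},\qquad B=\tfrac12\Big(\int\omega(t)\sinh t\,dt\Big)^2>0 .$$
The symbol of $D+M$ is therefore $A-B\sinh T/(\cosh T-\cos\nu)$ for some constant $A$, and it is positive. Its reciprocal is $1/A+B'/(A'-\cos\nu)$, with $B'>0$ and $A'>1$. Thus
$$Q_j=a_0\delta_{j0}+a_1a_2^{|j|},\qquad a_0,a_1>0,\quad 0<a_2<1,$$
and (4.2) holds.

In this example, then, the averaged optimal motion is a single cycle, whereas for every $q$ the optimal periodic regime of the SP problem closes after exactly $q$ slow turns on a set of $\epsilon$ of positive density.

## 5. Proof of Proposition 4.1

**Lemma 5.1.** *Every sequence of minimal SP solutions with $\epsilon\to0$ has a subsequence along which, for some $t_0$,*

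*(i) $X(\cdot)\to X^*(t_0+\cdot)$ locally uniformly;*

*(ii) $\tau\mapsto(y,\eta)(\epsilon\tau)$ converges locally uniformly to the lift of a minimal solution of the associated problem at $X^*(t_0)$.*

*Proof.* (i) The functions $X$ are bounded and equi-Lipschitz. Pass to a subsequence along which they converge and $(u,y)$ converges to a Young measure $\mu(\cdot)$. Since $\nabla\phi(y)\cdot f=\epsilon\frac d{dt}\phi(y)$, we have $\mu(t)\in W$ almost everywhere. So the limit is an averaged solution together with its costate.

By (2.2), the functions $\Psi_t$ converge uniformly to those of the limit. Every averaged competitor is a limit of SP competitors, and $V^*(\epsilon)\to\tilde V^*$. Hence (2.4) passes to the limit, and Assumption 3.1(i) applies.

(ii) In fast time, pass to a further subsequence along which the controls converge weakly and $(y,\eta)$ converges locally uniformly. The limit is a solution of the associated system together with its costate.

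Consider an SP solution with the same control as the given one, which at time $t$ has an arbitrary fast state $\hat y$ and has $\Delta z(t)=O(\epsilon)$. Integrating $(p\cdot\Delta z)'$ and using (2.5) and (2.2), we get
$$\Psi_t=p(t)\cdot\Delta z(t)+\int_t^\infty\big[(G+p\cdot g)(u,\hat y,z)-(G+p\cdot g)(u,y,z)\big]dt'+O(\epsilon^2). \tag{5.1}$$
Indeed, the omitted integrand is $O(|\Delta y||\Delta z|+|\Delta z|^2)$.

Apply (2.4) on $[\epsilon s,\epsilon t]$ with a competitor of duration $\epsilon S$, and divide by $\epsilon$. Then $\Delta z/\epsilon$ tends to $\int_0^S\hat g\,d\tau-\int_s^tg\,d\tau$. The integrand in (5.1) decays exponentially in fast time. In the limit we obtain (2.4) for the associated problem. $\square$

The lemma can be applied with any choice of time origins. Together with Proposition 2.3(ii) and Assumption 3.2(i), it proves part (i) of the proposition.

Choose $R$ so that the four connections lie in $\mathcal N_0\cup\mathcal N_1$ for $|\tau|\ge R-1$. The lemma also gives the following facts.

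- Near a transition, the orbit converges in fast time to the corresponding connection. In particular, the fast time between transitions tends to infinity.
- At fast time distance at least $R$ from all transitions, the orbit lies in $\mathcal N_0\cup\mathcal N_1$. Hence upward and downward transitions alternate.
- The orbit is in $\mathcal N_1$ over compact parts of $(0,T_1)$, and in $\mathcal N_0$ over compact parts of $(T_1,T)$.

Thus each passage near $X^*(0)$ or $X^*(T_1)$ contains an odd number of transitions, all within slow time $o(1)$. It remains to exclude three or more.

Suppose that, along a sequence $\epsilon\to0$, consecutive upward, downward and upward transitions occur near $X^*(0)$ at times $s_1<s_2<s_3$, with $s_3-s_1\to0$. Fix a large multiple $r$ of $P_0$. The times
$$t_0=s_1-\epsilon r,\quad t_1=s_2-\epsilon r,\quad t_2=s_2+\epsilon r,\quad t_3=s_3-\epsilon r,\quad t_4=s_3+\epsilon r$$
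define four blocks $I_i=[t_{i-1},t_i]$. The points $y(t_0),y(t_2),y(t_3)$ are within $\delta_r+o(1)$ of each other, and so are $y(t_1),y(t_4)$. Here $\delta_r\to0$ as $r\to\infty$. We compare the given control with the one that uses $I_3$, then $I_1$, and omits $I_2$ and $I_4$.

Append to $z$ a variable $z_0$ with $z_0'=G-V^*(\epsilon)$. Let $\Phi_i$ be the map of $(z,z_0)$ produced by the functions $(u,y)$ on $I_i$. Put
$$\mathcal J(z,z_0)=z_0+\Psi_{t_4}(y(t_4),z).$$
By (2.4) and the jump estimate, at the initial point $(z(t_0),0)$,
$$\mathcal J\circ\Phi_4\Phi_3\Phi_2\Phi_1-\mathcal J\circ\Phi_1\Phi_3\le C\epsilon(\delta_r+o(1)). \tag{5.2}$$
At all points involved, $\nabla\mathcal J=(p^*(0),1)+o(1)$.

The lengths $a=|I_1|$ and $b=|I_3|$ tend to zero, while $a/\epsilon$ and $b/\epsilon$ tend to infinity. The occupational measures on these blocks converge to those of $\Gamma_0$ and $e_0$. Let $F_1$ and $F_0$ be the corresponding vector fields $(\tilde g,\tilde G-\tilde V^*)$. Then, in $C^1$,
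$$\Phi_1=\mathrm{id}+a(F_1+o(1)),\qquad\Phi_3=\mathrm{id}+b(F_0+o(1)).$$
Consequently,
$$\Phi_3\Phi_1-\Phi_1\Phi_3=ab\,(DF_0F_1-DF_1F_0+o(1)).$$
The product of this bracket with $(p^*(0),1)$ is the derivative of $H_0(X^*(t))$ at $0+$, which is positive. So $\mathcal J\circ\Phi_3\Phi_1\ge\mathcal J\circ\Phi_1\Phi_3$ for small $\epsilon$.

Inserting $\Phi_2$ and $\Phi_4$ moves the end point by $\int_{I_2\cup I_4}(g,G-V^*(\epsilon))\,dt+o(\epsilon)$. This adds to $\mathcal J$ the amount
$$\epsilon\Big(\int_{-r}^r(\ell_{\rm up}+\ell_{\rm down})\,d\tau+o(1)\Big).$$
For large $r$, this contradicts (5.2), because $\Theta_0>0$.

Near $X^*(T_1)$ the argument is the same, with the roles of the cycle and the equilibrium interchanged. The bracket then gives minus the derivative of $H_0(X^*(t))$ at $T_1-$, which is again positive. $\square$

## 6. Proof of Theorem 4.2

We first reduce the SP problem to a problem for sequences. Throughout, $h^\chi=h-\chi(x)+\chi(x')$. Given points $x_k$ and integers $N_k$, put
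$$w_k=(x_k,x_{k+1},\epsilon N_k-\Omega),\qquad v=V^*(\epsilon)-\tilde V^* .$$

**Lemma 6.1.** *The functions $h,\lambda^\pm$ of $(w,V)$ extend to $C^3$ functions of $(w,V,\epsilon)$ near $(0,\tilde V^*,0)$ with the following properties. Evaluate them at $V=V^*(\epsilon)$ and put $\delta_k=\lambda^-(w_k)-\lambda^+(w_{k-1})$.*

*(a) For any sequences with $\sup|w_k|$ small enough, and any $k<l$,*
$$\sum_{j=k}^{l-1}\big(h^\chi(w_j)+C\epsilon|\delta_j|+C\epsilon^3\big)\ge-C. \tag{6.1}$$

*(b) Let $N_k$ be the counts of a minimal solution, and let $x_k$ be its crossing of $\Sigma$ before the $k$-th burst. Then $\sup|w_k|=o(1)$, $\delta_k=O(\epsilon^3)$, and*
$$\sum_{j=k}^{l-1}h^\chi(w_j)\le C\big(\epsilon+|v|+|w_k|+|w_l|\big)|w_k-w_l|+C(l-k)\epsilon^3. \tag{6.2}$$

*(c) Two minimal solutions with the same counts differ by a time shift.*

*Proof. Step 1: invariant manifolds.* Add to (3.1) the cost variable, $dz_0/d\tau=\epsilon(G-H)$, with $G$ evaluated at the minimizing control. No equation depends on $z_0$, and all constructions below commute with its translations.

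At $\epsilon=0$, the equilibria $e(X)$ form a normally hyperbolic manifold $\mathcal M_0$, and the cycles $\Gamma(X,V)$ form another one, $\mathcal M_1$. Tangent vectors to them grow at most linearly. Near the boundary of each manifold, multiply the slow equations by a common cutoff function of $(X,H)$. This keeps $H$ conserved and does not affect orbits near the arcs of $X^*$.

We use the following results, with $\epsilon$ treated as one more slow variable.

- *Persistence and fibration* [8]. Near $\mathcal M_i$ there are coordinates $(a,b,\mathbf m)$, of any prescribed finite smoothness jointly in $\epsilon$. In them, $\mathcal M_i^\epsilon=\{a=b=0\}$ is invariant, with stable manifold $\{a=0\}$ and unstable manifold $\{b=0\}$. On the last two, $\mathbf m$ follows the flow $\phi_i^\tau$ on $\mathcal M_i^\epsilon$.
- *Deng's lemma* [17]. An orbit that stays in a small neighborhood of $\mathcal M_i$ for $0\le\tau\le S$ is determined by $S$ and $b(0),\mathbf m(0),a(S)$. Moreover,
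$$b(\tau)=O(e^{-c\tau}),\quad a(\tau)=O(e^{-c(S-\tau)}),\quad\mathbf m(\tau)-\phi_i^\tau(\mathbf m(0))=O(e^{-cS}), \tag{6.3}$$
and the same bounds hold for the first derivatives with respect to $\tau$, $S$ and these data.

If a normal bundle over the cycles is nonorientable, these statements are applied on the double cover. We take $\mathcal N_i$ inside these neighborhoods. An error is called *negligible* if it is $O(e^{-c/\epsilon})$ together with its first derivatives.

*Step 2: transitions.* Consider the section of the upward connection at $t=0$. To a point of it assign its slow part $X$, the coordinate $b$ near $\mathcal M_0$ of its image at fast time $-R$, and the coordinate $a$ near $\mathcal M_1$ of its image at fast time $R$.

These $2n+m+(m-1)$ functions are local coordinates on the section. Indeed, at $\epsilon=0$ a vector annihilated by their differentials has $dX=0$ and is tangent to the unstable manifold of $e_0$. It therefore has $dH=0$, and so is tangent to the stable manifold of $\Gamma_0$. By Assumption 3.2(iii) it is zero.

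The points with $a=b=0$ give a smooth family of upward connecting orbits, parametrized by $(X,\epsilon)$. We call the $\mathbf m$-coordinates of such an orbit at times $\mp R$ its *feet*. Both feet have the same energy as the orbit. At $\epsilon=0$ they have slow part $X$, energy $H_0(X)$ and equal values of $z_0$.

Likewise, at $t=T_1$ we obtain downward connecting orbits parametrized by $(X',\epsilon)$.

*Step 3: motion between transitions.* In slow time, the flow on $\mathcal M_0^\epsilon$ is a regular perturbation of the $H_0$-flow. Since the velocity is transversal to $\Sigma$, a point of $\mathcal M_0^\epsilon$ over $\Sigma$ is, apart from $z_0$, a smooth function of $(x,\lambda,V,\epsilon)$.

On $\mathcal M_1^\epsilon$ use the coordinates $(\vartheta,X,z_0,V)$, where $V=H$, and take $\vartheta$ as time. Then $d(X,z_0)/d\vartheta$ is $\epsilon$ times a smooth function that is periodic in $\vartheta$. At $\epsilon=0$ its mean is $(K_p,-K_z,K-p\cdot K_p)$. Three steps of periodic averaging [16] give a smooth change of $(X,z_0)$, equal to the identity at $\epsilon=0$, after which
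$$\frac{d(X,z_0)}{d\vartheta}=\epsilon F(X,V,\epsilon)+O(\epsilon^4)\quad\text{in }C^1 .$$
Let $\Phi^\sigma$ be the flow of $F$. An increment $\Delta\vartheta=O(1/\epsilon)$ acts as $\Phi^{\epsilon\Delta\vartheta}$. The error is $O(\epsilon^3)$, together with its first derivatives in the initial data and in the end values of $\vartheta$.

*Step 4: definition of $h$ and $\lambda^\pm$.* Let $(\vartheta^\uparrow,X^\uparrow,V^\uparrow)$ and $(\vartheta^\downarrow,X^\downarrow,V^\downarrow)$ be the feet on $\mathcal M_1^\epsilon$ of the two connecting orbits, in the new coordinates. Choose smooth real representatives of the angles such that $\vartheta^\downarrow-\vartheta^\uparrow$ is consistent with the convention for the counts. For the unknowns $(X,X',\sigma)$ impose
$$V^\uparrow=V^\downarrow=V,\qquad X^\downarrow=\Phi^{\sigma+\epsilon(\vartheta^\downarrow-\vartheta^\uparrow)}(X^\uparrow). \tag{6.4}$$
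Continue the two feet on $\mathcal M_0^\epsilon$, backward and forward respectively, until they reach $\Sigma$. This defines $(x,\lambda^-)$ and $(x',\lambda^+)$. Let $h$ be the total increment of $z_0$ along this chain.

These equations are smooth in $\epsilon$, and at $\epsilon=0$ they describe the turns of Section 3. By Assumption 3.3 and the implicit function theorem, their solutions are smoothly parametrized by $(w,V,\epsilon)$. This defines the extensions. If $\sigma=\epsilon N$ with $N$ an integer, the angle increment $N+\vartheta^\downarrow-\vartheta^\uparrow$ also matches the angles of the feet modulo one.

*Step 5: proof of (a).* For each $k$, take the two connecting orbits given by (6.4) at $w_k$. Follow the upward one from $\Sigma$ to the middle of the burst, and the downward one from there to $\Sigma$. By Step 3 and (6.3), we can pass from one to the other with a jump of size $O(\epsilon^3)$, and the integral of $G-V$ over the turn is $h(w_k)+O(\epsilon^3)$.

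At $\Sigma$, up to exponentially small errors, the slow states of consecutive turns agree and their fast states differ by $O(|\delta_k|)$. The jump estimate and Proposition 2.3(i) now give (6.1).

*Step 6: proof of (b).* By Proposition 4.1, a minimal solution spends a fast time of order $1/\epsilon$ in $\mathcal N_0$ or $\mathcal N_1$ between consecutive transitions. Also $x_k\to0$ and $\epsilon N_k\to\Omega$, uniformly in $k$.

By (6.3), the coordinates $a,b$ of its transition points are negligible. The feet of consecutive transitions are joined by the flows $\phi_i$ up to negligible errors. Hence (6.4) holds up to $O(\epsilon^3)$, with $\sigma=\epsilon N_k$.

Let $t_k$ be the times at which the solution crosses $\Sigma$, and let $\lambda_k$ be its tangential costates at these times. We obtain
$$\lambda_k=\lambda^-(w_k)+O(\epsilon^3)=\lambda^+(w_{k-1})+O(\epsilon^3),\qquad\int_{t_k}^{t_{k+1}}\ell\,dt=h(w_k)+O(\epsilon^3),$$
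$$|y(t_k)-y(t_l)|\le C|w_k-w_l|+C\epsilon^3 .$$
In particular, $\delta_k=O(\epsilon^3)$. Deletion of $[t_k,t_l]$ gives
$$\int_{t_k}^{t_l}\ell\,dt\le\Psi_{t_l}(y(t_k),z(t_k))\le\lambda_l\cdot(x_k-x_l)+C|x_k-x_l|^2+C\epsilon|y(t_k)-y(t_l)| .$$
Subtract $\chi(x_k)-\chi(x_l)$ and use $|\lambda_l-\nabla\chi(x_l)|\le C(\epsilon+|v|+|w_l|)$. This yields (6.2).

*Step 7: proof of (c).* Take two minimal solutions with the same counts. Let $\Delta$ be the supremum of the distances between corresponding transition points and of the differences between corresponding slow passage times. It is finite, and in fact $o(1)$.

By the derivative estimates in (6.3) and Step 3, the errors in Step 6 for the two solutions differ by $o(1)\Delta$. The implicit function argument of Step 4 then shows that their transition points differ by at most $C\sup|x_k-\hat x_k|+o(1)\Delta$.

The same bound holds for the slow passage times. On $\mathcal M_0^\epsilon$ these are sums of hitting times of $\Sigma$. On $\mathcal M_1^\epsilon$ they equal $\epsilon\int(d\vartheta/d\tau)^{-1}d\vartheta$, which for a fixed count is uniformly Lipschitz in the feet. Thus $\Delta\le C\sup|x_k-\hat x_k|$.

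Now subtract the matching relations for $\lambda_k$ of the two solutions. By (3.2) and (3.3), the result is
$$\mathcal A(x-\hat x)=o(1)\big(\Delta+\sup|x_k-\hat x_k|\big)\quad\text{in }\ell^\infty .$$
Since $\mathcal A^{-1}$ is bounded on $\ell^\infty$, we get $x=\hat x$ and $\Delta=0$. $\square$

**Lemma 6.2.** *There is a constant $c_1$ such that $v=c_1\epsilon+O(\epsilon^2)$. Every minimal solution satisfies $\sup|w_k|\le C\epsilon$.*

*Proof.* Put $c_1=T^{-1}\partial_\epsilon h(0,\tilde V^*,0)$ and $\varrho=\epsilon+|v|$, so that $\varrho\to0$. By (3.2),
$$h^\chi(w)=T(c_1\epsilon-v)+h_2(w)+O(|w|^3+\varrho|w|+\varrho^2)\ \ge\ T(c_1\epsilon-v)+c|w|^2-C\varrho^2 \tag{6.5}$$
for small $w$. Dividing (6.2) by $l-k$ and letting $l-k\to\infty$, we obtain $c_1\epsilon-v\le C\varrho^2$.

For the opposite bound, apply (6.1) to $x_k=0$, $N_k=\lfloor\Omega/\epsilon\rfloor$. Here $w_k=O(\epsilon)$ and $\delta_k=O(\varrho)$, so $c_1\epsilon-v\ge-C\varrho^2$. It follows that $v=O(\epsilon)$, and the first statement is proved.

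Now (6.2) and (6.5) give
$$\sum_{j=k}^{l-1}|w_j|^2\le C(|w_k|^2+|w_l|^2)+C(l-k)\epsilon^2 .$$
Fix $j_0$ and let $S_r=\sum_{|j-j_0|\le r}|w_j|^2$. Taking $k=j_0-r-1$ and $l=j_0+r+1$, we find
$$S_r\le\frac C{C+1}S_{r+1}+C(r+1)\epsilon^2 .$$
Since $S_r$ grows at most linearly in $r$, iteration gives $S_0\le C\epsilon^2$. $\square$

*Proof of Theorem 4.2.* The statements about the counts follow from Lemmas 6.2 and 6.1(c). To prove (4.1), write
$$v=c_1\epsilon+v_2\epsilon^2,\qquad x_k=\epsilon\xi_k,\qquad s_k=N_k-\Omega/\epsilon ,$$
where $v_2$ is bounded. For bounded $\xi$ and $s$, Taylor's formula gives
$$h^\chi(w_k)=\epsilon^2\big[(h_2+h_1)(\xi_k,\xi_{k+1},s_k)-Tv_2\big]+O(\epsilon^3),$$
$$\delta_k=\epsilon\big[(\mathcal A\xi+\mathcal Bs)_k+d\big]+O(\epsilon^2).$$
The affine function $h_1$ and the vector $d$ do not depend on $\epsilon$. Put
$$\Xi(s)=-\mathcal A^{-1}(\mathcal Bs+d),\qquad \mathsf e_k(s)=(h_2+h_1)(\Xi_k(s),\Xi_{k+1}(s),s_k).$$

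Let $s$ be periodic. Completing the square in (3.3) shows that the mean of $\mathsf e_k(s)$ is $\frac12\overline{s_k(Qs)_k}$ plus a fixed affine function of $\overline{s}$. Since $\sum_jQ_j>0$, there are constants $\beta$ and $c_2$ such that
$$\overline{\mathsf e_k(s)}=\mathcal E(N,\theta)+Tc_2,\qquad\theta=\Omega/\epsilon+\beta . \tag{6.6}$$

For the upper bound, take a periodic $N$ with $|N_k-\theta|\le C$ and put $\xi=\Xi(s)$. Then $\delta_k=O(\epsilon^2)$. From (6.1), (6.6) and Lemma 3.4,
$$T(v_2-c_2)\le E(\theta)+C\epsilon. \tag{6.7}$$

For the lower bound, let $N$ be the counts of a minimal solution. Lemmas 6.1(b) and 6.2 give $\xi=\Xi(s)+O(\epsilon)$. For $k<l$, let $N^{k,l}$ be the $(l-k)$-periodic sequence that agrees with $N$ on $[k,l)$. Suppose that
$$N_{k+i}=N_{l+i}\qquad\text{for }|i|<r, \tag{6.8}$$
which is no restriction when $r=0$. Then $N^{k,l}$ agrees with $N$ on $(k-r,l+r)$.

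The kernel of $\mathcal A^{-1}$ decays exponentially. Hence replacing $N$ by $N^{k,l}$ changes $\sum_{j=k}^{l-1}\mathsf e_j$ by $O(e^{-cr})$, and $|w_k-w_l|\le C\epsilon(e^{-cr}+\epsilon)$. Dividing (6.2) by $\epsilon^2$ and using (6.6), we get
$$(l-k)\big[\mathcal E(N^{k,l},\theta)-T(v_2-c_2)\big]\le Ce^{-cr}+C(l-k)\epsilon. \tag{6.9}$$
With $r=0$ and $l-k\to\infty$, this gives $T(v_2-c_2)\ge E(\theta)-C\epsilon$. Together with (6.7), it proves (4.1).

By Lemma 3.4, $E(\theta(\epsilon))$ has no limit as $\epsilon\to0$. So there is no second order Taylor expansion. $\square$

## 7. Proof of Theorem 4.3

Let $N^0$ be an integer sequence with least period $q$. Call $k$ a *defect* of a sequence $N$ if the word $N_k\ldots N_{k+q}$ does not occur in $N^0$. On any interval of indices without defects, $N$ agrees with a shift of $N^0$.

**Lemma 7.1.** *Let $J$ be compact. Suppose that, for all $\theta\in J$ and all periodic $N$,*
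$$\mathcal E(N,\theta)-\mathcal E(N^0,\theta)\ge c\cdot(\text{proportion of defects of }N). \tag{7.1}$$
*If $\epsilon$ is small and $\theta(\epsilon)\in J+j$, $j\in\mathbb Z$, then the SP problem is $q$-locked, with counts $N^0+j$ up to a shift.*

*Proof.* Let $N$ be the counts of a minimal solution. Subtracting $j$ from $N$ and from $\theta(\epsilon)$ does not change $\mathcal E$, so we may take $j=0$. By (6.7), (6.9) and (7.1), under (6.8) the number of defects per period of $N^{k,l}$ is at most
$$C\big(e^{-cr}+(l-k)\epsilon\big). \tag{7.2}$$
With $r=0$, this bounds the number of defects of $N$ in any interval of length at most $1/\epsilon$ by a constant.

Fix $r>q$ with $Ce^{-cr}<\frac12$, and suppose that $N$ has a defect at $k_0$. By the bound just obtained, on each side of $k_0$ and within a distance independent of $\epsilon$, there is an interval of $2r+2q$ indices without defects. On both intervals $N$ follows shifts of $N^0$. We can therefore choose $k<k_0<l$ in them so that (6.8) holds.

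The sequence $N^{k,l}$ retains the defect at $k_0$. But (7.2) is less than one for small $\epsilon$, a contradiction.

Thus the counts of every minimal solution are a shift of $N^0$. By Lemma 6.1(c), all minimal solutions coincide up to a time shift, and each coincides with its own shift by $q$ slow turns. Fewer turns are impossible, because $N^0$ has least period $q$. $\square$

*Proof of Theorem 4.3.* (i) Take $N^0=0$. For $|\theta|\le\delta$ and integer $N$,
$$\mathcal E(N,\theta)-\mathcal E(0,\theta)=\mathcal E(N,0)-\theta\,\overline N\sum_jQ_j\ \ge\ (c-C\delta)\,\overline{N^2}.$$
This implies (7.1) if $\delta$ is small.

(ii) Summation by parts gives $Q_j=\sum_L\kappa_L(L-|j|)_+$. With $S_{L,k}=N_k+\dots+N_{k+L-1}$, it follows that
$$\mathcal E(N,\theta)=\frac12\sum_L\kappa_L\,\overline{(S_{L,k}-L\theta)^2}.$$
Let $\theta\in J\subset J_\rho$. By the definition of $J_\rho$, there is $t\in(-\frac12,\frac12)$ such that the numbers
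$$m_L=\lfloor L\rho\rfloor+\tfrac12\quad(q\nmid L),\qquad m_L=L\rho+t\quad(q\mid L)$$
satisfy $\sum_L\kappa_LL(m_L-L\theta)=0$. Since $J$ is compact, $|t|$ stays away from $\frac12$. As $\overline{S_{L,k}}=L\overline N$, we obtain
$$\mathcal E(N,\theta)=\frac12\sum_L\kappa_L\,\overline{(S_{L,k}-m_L)^2}+\text{a term independent of }N .$$

Over the integers $S$, the expression $(S-m_L)^2$ is minimal exactly when $|S-L\rho|<1$. Otherwise it exceeds its minimum by at least $1-2|t|$. The sequence $N_k^0=\lfloor(k+1)\rho\rfloor-\lfloor k\rho\rfloor$ attains all these minima simultaneously. To prove (7.1), it therefore suffices to show the following. A word of length $q+1$ occurs in $N^0$ if each of its subwords of length $L\le q$ has a sum $S$ with $|S-L\rho|<1$.

Let $\Pi_0=0,\Pi_1,\dots,\Pi_{q+1}$ be the partial sums of such a word. The numbers $\Pi_i-i\rho$ repeat with period $q$ and differ pairwise by less than one. If $a$ is their maximum, then $\Pi_i=\lfloor i\rho+a\rfloor$. Since $qa$ is an integer, $a\equiv k\rho\pmod1$ for some $k$. So the word occurs in $N^0$, and Lemma 7.1 applies.

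(iii) The intervals $J_\rho$ are disjoint, and $J_{\rho+1}=J_\rho+1$. If $\rho$ has least denominator $q$, then
$$|J_\rho|=\frac{\sum_{q\mid L}\kappa_LL}{\sum_L\kappa_LL^2}.$$
There are $\phi(q)$ such $\rho$ modulo one, so their intervals have total length $d_q$. The identity $\sum_{q\mid L}\phi(q)=L$ gives $\sum_qd_q=1$.

For any interval $J$ of length less than one, the set of $\epsilon$ with $\Omega/\epsilon+\beta\in J+\mathbb Z$ has density $|J|$. By (ii), the $q$-locked set thus contains measurable sets of density arbitrarily close to $d_q$. The locked sets for different $q$ are disjoint and $\sum_qd_q=1$. Hence each of them has density exactly $d_q$. $\square$
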